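# Reachability in Infinite Dimensional Open Quantum Systems without Hamiltonian Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinite dimensional quantum system with a switchable, non-zero, compact normal noise term is known to approximately reach all states majorized by the initial one, provided its Hamiltonian part already approximates every unitary. We ask how much of this proviso is needed. We assume that the drift can be approximately reversed, as it can if it has pure point spectrum. Then a noise term of finite rank, subject to an analyticity and a transversality condition, supplies all missing unitary channels under two conditions: the Hamiltonians have no common finite dimensional invariant subspace, and the rotated copies of the support of the noise have no non-trivial unitary or antiunitary symmetry. If the noise term is a projection, both conditions are also necessary for reaching all majorized states. Examples include the linearly driven harmonic oscillator and a chain with one bounded control and no drift. If the controls are bounded and some Hamiltonian has infinite spectrum, the first condition alone decides whether a generic compact normal noise term reaches all majorized states.

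## 1. Introduction and Overview

### 1.1 Switchable Noise and Coherent Control

A master equation whose dissipative part can be turned on and off is one of the simplest models in which noise serves as a control. On a separable complex Hilbert space $\mathcal H$ of infinite dimension, consider

$$
\dot\rho=-i\Big[H_0+\sum_{j=1}^m u_j(t)H_j,\rho\Big]-\gamma(t)\Gamma_V(\rho),\qquad
\Gamma_V(\rho)=\tfrac12(V^\dagger V\rho+\rho V^\dagger V)-V\rho V^\dagger. \tag{1}
$$

Here $V$ is bounded, and $u_j(t)\in\mathbb R$ and $\gamma(t)\in\{0,1\}$ are piecewise constant. Let $\mathcal S_V$ be the semigroup of channels generated by (1), and let $\overline{\mathcal S}_V$ be its closure under pointwise trace norm convergence. For a density operator $\rho_0$ put $\mathfrak{reach}_V(\rho_0)=\mathcal S_V\rho_0$. We write $\rho\prec\rho_0$ if, for each $k$, the $k$ largest eigenvalues of $\rho$ sum to at most those of $\rho_0$.

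**Definition 1.** The noise term $V$ is *saturating* if, for every state $\rho_0$, the trace norm closure of $\mathfrak{reach}_V(\rho_0)$ is the set of all states $\rho\prec\rho_0$.

Vom Ende, Dirr, Keyl and Schulte-Herbrüggen [15] proved that every compact normal $V\ne0$ is saturating if the controls are bounded and the noise-free propagators are strongly dense in the unitary group. Unitary controllability is also assumed in the later account [14] and in the finite dimensional theory [4, 9, 13]. The assumption looks indispensable, because a saturating system has to approach the whole unitary orbit of $\rho_0$, while normal noise can never restore lost purity. It excludes systems as basic as the linearly driven oscillator [10].

Noise can, however, act without loss through the Zeno effect. A slowly moving measurement drags a state along [1], and closed paths produce holonomies [5], whose reach can be studied through curvature [16]. In finite dimensional examples, Burgarth et al. [6] and Arenz et al. [2] obtained universal control on a Zeno or decoherence-free *subspace*. For the oscillator, Raimond et al. [11] proposed to synthesize states with movable Zeno barriers, also with several at once. We use these mechanisms to address a question about the whole state space: *which Hamiltonian systems admit saturating noise, and which noise terms are they?*

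### 1.2 Main Results

Two assumptions are in force throughout.

- **(S1)** All $H_j$ are selfadjoint. Each control $H_1,\dots,H_m$ is bounded or, more generally, is infinitesimally $H_0$-bounded and has $\operatorname{dom}H_0$ as a core.
- **(S2)** For $t>0$, the unitary $e^{itH_0}$ is a strong limit of noise-free propagators.

By recurrence, (S2) holds whenever $H_0$ has an eigenbasis, including $H_0=0$. Both assumptions hold in the setting of [15].

Let $G$ be the group generated by $e^{-itH_j}$, where $t\in\mathbb R$ and $0\le j\le m$. For $V\neq0$ of finite rank $r$, let $P$ be the projection onto $F=(\ker V)^\perp$, and put $P_g=gPg^\dagger$. A *symmetry* of a family of operators is a unitary or antiunitary operator commuting with all its members. It is *trivial* if it is a multiple of the identity. The two relevant conditions are:

- **(a)** $G$ has no non-zero invariant subspace of finite dimension.
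- **(b)** The family $\{P_g: g\in G\}$ has only trivial symmetries.

**Definition 2.** An operator $V\ne0$ of finite rank $r$ is *admissible* if there is an index $p\in\{0,\dots,m\}$ such that $F\subset\operatorname{dom}H_p$, $\dim(F+H_pF)=2r$, and every vector of $F+H_pF$ is analytic for each of $H_0,\dots,H_m$.

Analyticity is automatic for those $H_j$ that are bounded.

**Theorem 1.**

*(i) Let $V$ be admissible and assume (a) and (b). Then $\overline{\mathcal S}_V$ contains every unitary channel. If $V$ is also normal, it is saturating.*

*(ii) If a bounded normal $V$ is saturating, then (a) holds. If in addition $V$ is a non-zero multiple of a projection of finite rank, then (b) holds.*

For the dephasing of a single vector this gives an explicit criterion.

**Corollary 1.** *Let $\phi$ be a unit vector such that $\phi,H_0\phi,\dots,H_m\phi$ are analytic for every $H_j$. Then $V=|\phi\rangle\langle\phi|$ is saturating if and only if (a) holds, $\phi$ is cyclic for $G$, and there are no antiunitary $J$ and real numbers $c_j$ with*

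$$
J\phi=\phi,\qquad JH_jJ^{-1}=c_j-H_j\quad(0\le j\le m). \tag{2}
$$

If $H_0$ is bounded below but not above, (2) is impossible. Irreducibility of $G$ then suffices for every such $\phi$.

**Example 1.** For the oscillator $H_0=a^\dagger a$, $H_1=a+a^\dagger$, every Fock projection $V=|n\rangle\langle n|$ is saturating.

**Example 2.** On $\ell^2(\mathbb N)$ take $H_0=0$, $V=|1\rangle\langle1|$ and the single control

$$
H_1=b\,|1\rangle\langle1|+\sum_{n\ge1}\big(|n\rangle\langle n+1|+|n+1\rangle\langle n|\big),\qquad b\in\mathbb R.
$$

Here $G$ is only a one-parameter group. Yet $V$ is saturating precisely for $0<|b|\le1$.

The second theorem returns to compact normal noise.

**Theorem 2.** *Suppose that some $H_j$ has infinite spectrum, and that vectors with bounded spectral support for $H_0$ are analytic for the controls (which is automatic for bounded controls). The following are equivalent:*

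1. *Condition (a) holds.*
2. *Some bounded normal $V$ is saturating.*
3. *All $V$ in a dense $G_\delta$ subset of the compact normal operators, with the norm topology, are saturating.*

The oscillator satisfies these hypotheses. It shows that the dense $G_\delta$ need not contain all $V\ne0$.

**Proposition 1.** *For the oscillator of Example 1, $V=(1+a^\dagger a)^{-1}$ is not saturating. No Fock state is approximately reachable from $(|0\rangle+|1\rangle)/\sqrt2$.*

Section 2 reduces the problem to products of projections. Section 3 derives Theorem 1(i) from two propositions, which are proved in Appendices A and B. Appendix C treats necessity, the corollary and the examples. Appendix D proves Theorem 2 and Proposition 1.

## 2. From Switchable Noise via Zeno Holonomy to Unitary Channels

### 2.1 Channels and Products of Projections

Write $\operatorname{Ad}_g=g(\cdot)g^\dagger$. Composition of channels is jointly continuous for pointwise convergence, and strong convergence of unitaries implies pointwise convergence of their channels.

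**Lemma 1.** *$\overline{\mathcal S}_V$ is the closed semigroup generated by $\operatorname{Ad}_g$, $g\in G$, and $e^{-t\Gamma_V}$, $t\ge0$.*

*Proof.* By (S1), all $H_0+\sum u_jH_j$ are selfadjoint on $\operatorname{dom}H_0$. As $u\to\infty$, the operators $H_0/u\pm H_j$ converge to $\pm H_j$ on this common core. Hence $e^{-i(t/u)(H_0\pm uH_j)}\to e^{\mp itH_j}$ strongly [12, Thms. VIII.21, VIII.25]. With (S2) this gives $\operatorname{Ad}_G\subset\overline{\mathcal S}_V$.

Trotter's formula [12, Thm. X.51] for the generators $i\operatorname{ad}_{H_0}$ and $-i\operatorname{ad}_{H_0}-\Gamma_V$ gives $e^{-t\Gamma_V}\in\overline{\mathcal S}_V$, as in [15]. Conversely, repeated use of Trotter's formula approximates every evolution with constant controls by products of the listed maps. ∎

**Lemma 2.** *Let $V\ne0$ be compact and normal. Every state in the closure of $\mathfrak{reach}_V(\rho_0)$ is majorized by $\rho_0$. If $\overline{\mathcal S}_V$ contains all unitary channels, then $V$ is saturating.*

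*Proof.* Take an auxiliary system with the same $V$, bounded controls and strongly dense noise-free propagators. Such systems exist by [8]; see [15, Sec. 1.2]. By Lemma 1 its closed semigroup contains $\overline{\mathcal S}_V$, with equality if $\overline{\mathcal S}_V$ contains all unitary channels. Now apply the theorem of [15] quoted above. ∎

For $V$ of finite rank, let $\mathcal C$ be the weak operator closure of the semigroup generated by $G$ and $1-P$. It is a semigroup of contractions, closed under adjoints. By von Neumann's theorem on alternating projections, it contains the projection onto $(g_1F+\dots+g_kF)^\perp$ for all $g_1,\dots,g_k\in G$.

**Lemma 3.** *If $U\in\mathcal C$ is unitary, then $\operatorname{Ad}_U\in\overline{\mathcal S}_V$.*

*Proof.* Put $E_t=e^{-tV^\dagger V/2}$, so that $E_t\to1-P$ in norm. There are words $C_n$ in the $E_t$ and the elements of $G$ that converge weakly to $U$. They are contractions, so they converge strongly.

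The Dyson series gives $e^{-t\Gamma_V}(\rho)\ge E_t\rho E_t$ for $\rho\geq0$. Thus the corresponding words $\Phi_n$ in $e^{-t\Gamma_V}$ and $\operatorname{Ad}_g$ satisfy $\Phi_n(\rho)\ge C_n\rho C_n^\dagger$. For a state $\rho$ we have $C_n\rho C_n^\dagger\to U\rho U^\dagger$ in trace norm, and

$$
\|\Phi_n(\rho)-C_n\rho C_n^\dagger\|_1=1-\operatorname{tr}(C_n\rho C_n^\dagger)\to0 .\qquad∎
$$

Condition (a) enters through the standard characterization of weak mixing.

**Lemma 4.** *If (a) holds, there are $h_n\in G$ with $h_n\to0$ weakly.*

*Proof.* Let $\Pi$ be a projection of finite rank, and suppose $\inf_g\operatorname{tr}(\Pi g\Pi g^\dagger)>0$. The unique element of least Hilbert–Schmidt norm in the closed convex hull of $\{g\Pi g^\dagger\}$ is then non-zero, selfadjoint and compact, and it commutes with $G$. This contradicts (a). So we can choose $\Pi_n\uparrow1$ and $h_n\in G$ with $\|\Pi_nh_n\Pi_n\|_2<1/n$. ∎

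### 2.2 Transport and Curvature

For a projection $Q\in\mathcal C$, let $\mathfrak k(Q)$ consist of the skew-adjoint operators $K=QKQ$ of finite rank such that $e^{\tau K}Q\in\mathcal C$ for all real $\tau$. The Lie product and commutator formulas show that $\mathfrak k(Q)$ is a real Lie algebra.

**Lemma 5.** *(i) Let $Q(t)$ be a norm-analytic path of projections in $\mathcal C$. The solution of $\dot T=\dot QT$, $T(0)=Q(0)$, lies in $\mathcal C$ and satisfies*

$$
T^\dagger T=Q(0),\qquad TT^\dagger=Q(t),\qquad T\,\mathfrak k(Q(0))\,T^\dagger=\mathfrak k(Q(t)).
$$

*(ii) If $Q(s,t)$ is a norm-analytic family of projections of finite corank in $\mathcal C$, then $Q[\partial_tQ,\partial_sQ]Q\in\mathfrak k(Q)$.*

*Proof.* (i) Kato's unitary [7], given by $\dot U=[\dot Q,Q]U$ and $U(0)=1$, satisfies $U(t)Q(0)=Q(t)U(t)$. Since $Q\dot QQ=0$, we have $T=UQ(0)$. This gives the first two identities.

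Next, $Q(t+h)T(t)=T(t+h)+O(h^2)$ locally uniformly. Telescoping shows that $Q(t)\cdots Q(2t/n)Q(t/n)Q(0)\to T(t)$ in norm. Hence $T,T^\dagger\in\mathcal C$, and the third identity follows.

(ii) Let $Q_0=Q(0,0)$, and let $K$ be the stated operator at the origin. Along the boundary of $[0,\varepsilon]^2$ the transport equals $Q(s,t)Q_0+O(\varepsilon^2)$. After one circuit it is therefore

$$
T_\varepsilon=Q_0+\oint dQ\,(Q-Q_0)Q_0+O(\varepsilon^3)=Q_0+\varepsilon^2K+O(\varepsilon^3).
$$

With $\varepsilon^2=\tau/n$ we get $T_\varepsilon^n\to e^{\tau K}Q_0$. Adjoints cover negative $\tau$. ∎

## 3. Idea behind the Main Result

The state is to be kept orthogonal to moving copies $gF$ of the noisy subspace. One copy may not produce any curvature: in Example 2 it can only move along a line. We therefore use three copies and move them independently. Their mutual overlaps produce curvature, and every symmetry of the resulting Lie algebra turns out to extend to a symmetry of all $P_g$.

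**Proposition 2.** *Let $V$ be admissible and assume (a) and (b). There is a projection $Q\in\mathcal C$ of corank $3r$ such that $\mathfrak k(Q)$, acting on $\operatorname{ran}Q$, has only trivial symmetries.*

In finite dimensions, absence of such symmetries does not imply controllability, since there are many irreducible simple subalgebras [17]. For operators of finite rank in infinite dimensions, a theorem of Baranov and Strade removes this difficulty.

**Proposition 3.** *Let $\mathfrak k$ be a real Lie algebra of skew-adjoint operators of finite rank on an infinite dimensional Hilbert space. If $\mathfrak k$ has only trivial symmetries, then $\{e^K:K\in\mathfrak k\}$ is weakly dense in the set of all contractions.*

These propositions give full control on the Zeno subspace $\operatorname{ran}Q$. Condition (a) then moves its finite dimensional complement away from any given state.

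*Proof of Theorem 1(i).* By Propositions 2 and 3, $QCQ\in\mathcal C$ for every contraction $C$ on $\mathcal H$. Take $h_n$ from Lemma 4 and put $Q_n=h_nQh_n^\dagger$. Since $1-Q$ has finite rank, $Q_n\to1$ strongly. For every unitary $U$,

$$
Q_nUQ_n=h_n\,Q(h_n^\dagger Uh_n)Q\,h_n^\dagger\in\mathcal C .
$$

Thus $U\in\mathcal C$, and Lemmas 3 and 2 complete the proof. ∎

## 4. Conclusions and Outlook

Reaching all majorized states does not require a controllable Hamiltonian part. Under the hypotheses of Theorem 2, the only obstruction to the existence of saturating normal noise is a finite dimensional invariant subspace. For admissible projections, Theorem 1 identifies the remaining obstructions as symmetries.

Three matters remain open. We do not know whether the condition $\dim(F+H_pF)=2r$, which follows from (a) in rank one, can be dropped in higher rank. We have no criterion for an individual compact $V$ of infinite rank. Finally, the proof gives no bound on the control time.

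## Appendix A: Lie Algebras of Finite Rank Operators

We use the following classification.

**Theorem (Baranov–Strade [3]).** *Let $\mathfrak l$ be a complex Lie algebra of finite rank maps acting irreducibly on an infinite dimensional complex vector space $\mathcal K_0$. Then one of the following holds.*

- *$[\mathfrak l,\mathfrak l]$ consists of the traceless elements of $\mathcal K_0\otimes\Pi$, where $\Pi$ is a subspace of the algebraic dual that separates points.*
- *$[\mathfrak l,\mathfrak l]$ is the finitary orthogonal or symplectic algebra of a non-degenerate bilinear form with $\Phi(u,v)=\pm\Phi(v,u)$. That is, it is spanned by the maps $\Phi(u,\cdot)v\mp\Phi(v,\cdot)u$.*

*Proof of Proposition 3.* Put $\mathfrak l=\mathfrak k+i\mathfrak k$, and let $\mathcal K_0$ be the algebraic span of the ranges of its elements. A non-trivial closed invariant subspace would give a reflection commuting with $\mathfrak k$. So every non-zero invariant subspace $\mathcal L$ is dense. Each $L\in\mathfrak l$ has finite rank, hence $L\mathcal L=\operatorname{ran}L$ and $\mathcal L\supset\mathcal K_0$. Thus $\mathcal K_0$ is dense and algebraically irreducible.

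Suppose the second alternative holds. For independent $u,v$ let $L\in\mathfrak l$ restrict to $\Phi(u,\cdot)v\mp\Phi(v,\cdot)u$. Choose $w$ with $\langle w,v\rangle=1$ and $\langle w,u\rangle=0$. Then $\Phi(u,\cdot)=\langle L^\dagger w,\cdot\rangle$. So $\Phi(u,\cdot)=\langle Ju,\cdot\rangle$ defines an injective antilinear map $J$ on $\mathcal K_0$. Invariance of $\Phi$ shows that $J$ commutes with $[\mathfrak k,\mathfrak k]$.

A linear map commuting with $[\mathfrak k,\mathfrak k]$ preserves all the ranges $\operatorname{span}\{u,v\}$, so it is scalar. In particular $J^2=\lambda\neq0$, and

$$
\langle Ju,Jv\rangle=\pm\Phi(Jv,u)=\pm\bar\lambda\langle v,u\rangle .
$$

After rescaling, $J$ extends to an antiunitary. For $K\in\mathfrak k$, the finite rank operator $K-JKJ^{-1}$ commutes with $[\mathfrak k,\mathfrak k]$ and hence vanishes. So $J$ is a symmetry of $\mathfrak k$, a contradiction.

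Hence the first alternative holds. Fix $0\ne\pi\in\Pi$. All maps $\pi(\cdot)v$ with $\pi(v)=0$ belong to $\mathfrak l$, so as above $\pi=\langle w,\cdot\rangle$ for some $w\in\mathcal K_0$. The operators $|v\rangle\langle w|$ with $v\in\mathcal K_0\cap w^\perp$, together with their adjoints, generate all traceless operators supported on finite dimensional subspaces $\mathcal L\subset\mathcal K_0$. Thus $\mathfrak{su}(\mathcal L)\subset\mathfrak k$ for every such $\mathcal L$.

The compression of any contraction to $\mathcal L$ has a special unitary dilation on a subspace of $\mathcal K_0$ of dimension $2\dim\mathcal L+1$. Weak density follows. ∎

## Appendix B: Proof of Proposition 2

### B.1 Generic Configurations

Put $A_b=-iH_b$, and fix an isometry $X:\mathbb C^r\to\mathcal H$ with range $F$. A *configuration* is a point $(g_1,g_2,g_3)\in G^3$. The *move* $(i,b)$ replaces $g_i$ by $g_ie^{tA_b}$, $t\in\mathbb R$. Write

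$$
X_i=g_iX,\qquad D_i^b=g_iA_bX,\qquad \mathbf X=[X_1,X_2,X_3].
$$

If $\mathbf X$ is injective, let $M=(\mathbf X^\dagger\mathbf X)^{-1}$, with $r\times r$ blocks $M_{ij}$. Call a configuration *generic* if $[\mathbf X,D_1^p,D_2^p,D_3^p]$ is injective and $M_{ij}$ is invertible for all $i\ne j$.

**Lemma 6.** *Generic configurations exist. Along any move starting at one, the non-generic times form a discrete set.*

*Proof.* Genericity means that finitely many functions do not vanish: one Gram determinant, and the determinants of the off-diagonal blocks of the adjugate of $\mathbf X^\dagger\mathbf X$. These functions are continuous in the strong topology. By admissibility they are analytic along moves. This proves the second claim.

If one of them vanishes on a non-empty open set, it vanishes on each translate of that set by a move. Such a translate is again open, so by iteration the function vanishes everywhere. It therefore suffices to show that none of them vanishes identically.

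For the Gram determinant take $(1,h_n,h_{n'})$, with first $n$ and then $n'$ large. The Gram matrix is close to a direct sum of three copies of the invertible Gram matrix of $[X,A_pX]$.

For $M_{12}$ take $(1,e^{tA_p},h_n)$ with $t\neq0$ small. Then $B=X^\dagger e^{tA_p}X$ is invertible. Also $[X,e^{tA_p}X]$ is injective, because $[X,(e^{tA_p}X-X)/t]\to[X,A_pX]$. As $n\to\infty$, $M_{12}$ tends to the invertible matrix $-(1-BB^\dagger)^{-1}B$. The other blocks follow by relabelling. ∎

A *route* is a finite sequence of moves, each starting and ending at a generic configuration. By Lemma 6, the times of any sequence of moves from a generic configuration can be perturbed, one after another, to give a route. So routes that change only $g_i$ take it to a strongly dense subset of $G$.

At a generic configuration, let $Q\in\mathcal C$ be the projection onto $(\operatorname{ran}\mathbf X)^\perp$. Put

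$$
\tilde X_j=\sum_iX_iM_{ij},\qquad Y_i^b=QD_i^b,\qquad Y_i=Y_i^p,\qquad \beta_{ij}^b=\tilde X_i^\dagger D_j^b .
$$

Then $\tilde X_i^\dagger X_j=\delta_{ij}$, $\tilde X_i^\dagger\tilde X_j=M_{ij}$ and $1-Q=\sum_iX_i\tilde X_i^\dagger$. Moreover $[Y_1,Y_2,Y_3]$ is injective. Differentiating $Q\mathbf X=0$ along the move $(i,b)$ gives

$$
\dot Q=-Y_i^b\tilde X_i^\dagger-\tilde X_iY_i^{b\dagger}. \tag{3}
$$

Lemma 5(ii), applied to the moves $(i,b)$ and $(j,p)$, now yields

$$
K_{ij}^b:=Y_i^bM_{ij}Y_j^\dagger-Y_jM_{ji}Y_i^{b\dagger}\in\mathfrak k(Q)\qquad(i\ne j). \tag{4}
$$

Along a move, $Q(t)$ is an analytic function divided by the scalar analytic function $\det(\mathbf X^\dagger\mathbf X)$. Being bounded, it extends analytically through the non-generic times, as a projection in $\mathcal C$. So the transport $T$ of Lemma 5 is defined along every route, and it is analytic along each move.

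### B.2 Extending a Symmetry

Let $S$ be a symmetry of $\mathfrak k(Q)$ on $\operatorname{ran}Q$ at a generic configuration, extended by zero to $\mathcal H$. To treat unitary and antiunitary $S$ together, we regard all maps as real-linear, with adjoints taken for $\operatorname{Re}\langle\cdot,\cdot\rangle$. Along a move, $S(t)=T(t)ST(t)^\dagger$ is a symmetry of $\mathfrak k(Q(t))$. Each identity derived below therefore holds at all generic times.

**Step 1: Action on the velocities.** By genericity, $K_{ij}^p$ has range $\operatorname{ran}Y_i+\operatorname{ran}Y_j$. The operator $S$ preserves these ranges and their intersections. Hence $SY_i=Y_is_i$ for invertible maps $s_i$ on $\mathbb C^r$, which are linear or antilinear according as $S$ is. From $SK_{ij}^pS^\dagger=K_{ij}^p$ and injectivity of $[Y_i,Y_j]$ we obtain

$$
s_iM_{ij}s_j^\dagger=M_{ij}\qquad(i\ne j). \tag{5}
$$

Put $\Delta=SY_i^bs_i^{-1}-Y_i^b$. Invariance of (4), together with (5), gives $\Delta M_{ij}Y_j^\dagger=Y_jM_{ji}\Delta^\dagger$. Since $M_{ij}Y_j^\dagger$ is onto, $\operatorname{ran}\Delta\subset\operatorname{ran}Y_j$ for both $j\ne i$. Thus $\Delta=0$, that is,

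$$
SY_i^b=Y_i^bs_i\qquad\text{for all }i,b. \tag{6}
$$

Along a move, $s_i=(Y_i^\dagger Y_i)^{-1}Y_i^\dagger SY_i$ is a quotient of analytic functions on $\mathbb R$, with a scalar denominator that is non-zero at generic times. If such a quotient is constant near $t=0$, it has the same value at all generic times.

**Step 2: Moving $g_i$ does not change $s_j$ for $j\ne i$.** Along the move $(i,b)$ we have $\dot S=\dot QS+S\dot Q$, so $Q\dot SQ=0$. By (3), $Q\dot Y_j^c=-Y_i^b\beta_{ij}^c$. Differentiate $SY_j^c=Y_j^cs_j$ and apply $Q$. Using (6), we get

$$
Y_i^b(\beta_{ij}^cs_j-s_i\beta_{ij}^c)=Y_j^c\dot s_j. \tag{7}
$$

For $b=c=p$, the two sides have ranges in subspaces with trivial intersection, so both vanish. Thus $\dot s_j=0$ along the move $(i,p)$. Taking $b=p$ and arbitrary $c$ then gives

$$
\beta_{ij}^cs_j=s_i\beta_{ij}^c\qquad(i\ne j). \tag{8}
$$

Finally, (7) with $c=p$ and arbitrary $b$ gives $\dot s_j=0$. By the end of Step 1, $s_j$ is unchanged by routes that move only $g_i$.

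**Step 3: Equation (5) also holds for $i=j$.** Let $M'$ be the inverse Gram matrix of $[X_2,X_3]$, with blocks indexed by $2,3$. Choose routes moving only $g_1$ whose final values of $g_1$ tend weakly to zero. At their endpoints $M_{23}\to M'_{23}$, while $s_2$ and $s_3$ are unchanged. Hence $s_2M'_{23}s_3^\dagger=M'_{23}$.

At the original configuration, the Schur complement formula reads

$$
M_{23}-M'_{23}=M_{21}M_{11}^{-1}M_{13}.
$$

The left side is invariant under $s_2(\cdot)s_3^\dagger$. By (5), this operation turns the right side into $M_{21}(s_1M_{11}s_1^\dagger)^{-1}M_{13}$. Since $M_{21}$ and $M_{13}$ are invertible, $s_1M_{11}s_1^\dagger=M_{11}$. The same argument applies to the other indices.

**Step 4: The extension.** With $\mathbf s=\operatorname{diag}(s_1,s_2,s_3)$ we have shown $\mathbf sM\mathbf s^\dagger=M$. Equivalently, $\mathbf s^\dagger\mathbf X^\dagger\mathbf X\mathbf s=\mathbf X^\dagger\mathbf X$. Therefore

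$$
\hat S=S+\sum_iX_is_i\tilde X_i^\dagger
$$

is unitary or antiunitary on $\mathcal H$. It satisfies $\hat SX_i=X_is_i$ and $\tilde X_i^\dagger\hat S=s_i\tilde X_i^\dagger$. In particular it commutes with $P_{g_i}$. By (6) it commutes with $Y_i^b\tilde X_i^\dagger$, hence with the adjoint of this operator, and hence with $\dot Q$.

**Step 5: The extension is constant.** Let $Z$ be the derivative of $\hat S$ along the move $(1,b)$. Step 2 gives $ZX_2=ZX_3=0$. Differentiating $\hat S(t)T(t)=T(t)S(0)$ gives $ZT+\hat S\dot QT=\dot Q\hat ST$, so $ZQ=0$. The skew-adjoint operator $\hat S^\dagger Z$ thus has range in

$$
(\operatorname{ran}Q+g_2F+g_3F)^\perp=\operatorname{ran}\tilde X_1 .
$$

Next differentiate $\hat SX_1=X_1s_1$. Using $D_1^b=Y_1^b+\sum_lX_l\beta_{l1}^b$, (6) and (8), we find

$$
ZX_1=X_1(\dot s_1+\beta_{11}^bs_1-s_1\beta_{11}^b).
$$

So $\hat S^\dagger ZX_1$ has range in $\operatorname{ran}X_1\cap\operatorname{ran}\tilde X_1$. This intersection is zero, because $\tilde X_2^\dagger X_1=0$ whereas $\tilde X_2^\dagger\tilde X_1=M_{21}$ is invertible. Hence $Z=0$.

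Along a move, $\hat S$ is a quotient of the kind described in Step 1. It is therefore unchanged by routes that move only $g_1$. Consequently it commutes with $P_g$ for a strongly dense set of $g\in G$, and so for all $g$. By (b), $\hat S$ is a multiple of the identity, and so $S$ is trivial. ∎

## Appendix C: Necessity and Noise of Rank One

The next lemma shows when leaving a $G$-orbit has a cost in purity. For a state $\pi$ put $\pi_g=g\pi g^\dagger$ and $d(\rho)=\inf_g\|\rho-\pi_g\|_2$.

**Lemma 7.** *Let $V$ be bounded and normal. Suppose there are $C,\delta>0$ such that*

$$
\|\Gamma_V(\pi_g)\|_2\le C\,\|[V,\rho]\|_2^2 \tag{9}
$$

*for all $g\in G$ and all states $\rho$ with $\|\rho-\pi_g\|_2\le\delta$. Then every $\rho$ in the closure of $\mathfrak{reach}_V(\pi)$ satisfies*

$$
\min\{\delta,d(\rho)\}\le C(\operatorname{tr}\pi^2-\operatorname{tr}\rho^2).
$$

*Proof.* Let $B$ be selfadjoint and of trace class, and put $B(t)=e^{-t\Gamma_V}B$. Normality gives $\frac d{dt}\|B(t)\|_2^2=-\|[V,B(t)]\|_2^2$. So the noise contracts Hilbert–Schmidt norms, and

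$$
\|\rho(t)-\pi_g\|_2\le\|\rho-\pi_g\|_2+t\,\|\Gamma_V(\pi_g)\|_2 .
$$

If $d(\rho)<\delta$, then (9) yields $d(\rho(t))\le d(\rho)+tC\|[V,\rho]\|_2^2$. If $d(\rho)\geq\delta$, then $\min\{\delta,d\}$ is already maximal. In either case the continuous function $\min\{\delta,d(\rho)\}+C\operatorname{tr}\rho^2$ has non-positive upper right derivative along the noise, so it cannot increase. It is also $G$-invariant. Lemma 1 gives the claim. ∎

*Proof of Theorem 1(ii).* Suppose (a) fails, and let $\pi$ be the normalized projection onto a finite dimensional invariant subspace. Then $\pi_g=\pi$ for all $g$. If $[V,\pi]=0$, then $\Gamma_V(\pi)=0$ and (9) holds. If $[V,\pi]\ne0$, then (9) holds for small $\delta$ by continuity. By Lemma 7, no other state on the unitary orbit of $\pi$ is approximately reachable. So $V$ is not saturating.

Now let $V=vP$ be saturating. The symmetries of $\{P_g\}$ form a group normalized by $G$. The states commuting with all of them form a closed set, which contains $P/r$ and is invariant under $\operatorname{Ad}_G$ and under $e^{-t\Gamma_V}=e^{-t|v|^2\Gamma_P}$. This set must contain the unitary orbit of $P/r$. Thus each symmetry preserves every subspace of dimension $r$, and hence every line. It is therefore trivial. ∎

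Let $\mathcal H_F$ be the closed span of all $gF$, $g\in G$.

**Lemma 8.** *A symmetry of $\{P_g\}$ that equals $\lambda\cdot1$ on $F$ equals $\lambda\cdot1$ on $\mathcal H_F$.*

*Proof.* Suppose it equals $\lambda$ on $gF$ and $\|P_g-P_h\|<1$. Then $hF=P_h(gF)$, so it equals $\lambda$ on $hF$. Every $P_h$ is joined to $P$ by a norm-continuous path within the family. ∎

*Proof of Corollary 1.* Under (a), $\phi$ is not a common eigenvector of the $H_j$, so $V$ is admissible. By Theorem 1, $V$ is saturating if and only if (a) and (b) hold.

If $\phi$ is not cyclic, the reflection in $\mathcal H_F$ violates (b). If (2) holds, then $Je^{-itH_j}J^{-1}=e^{itc_j}e^{-itH_j}$. So $J$ preserves every line $\mathbb Cg\phi$ and violates (b).

Conversely, let $\phi$ be cyclic. By Lemma 8 all unitary symmetries are trivial. If (b) fails, there is thus an antiunitary symmetry $J$, and multiplying by a phase gives $J\phi=\phi$. For $g\in G$, the operator $J(gJ^{-1}g^\dagger)$ is a unitary symmetry and hence a scalar. For $g=e^{-itH_j}$ this scalar is a continuous character $e^{itc_j}$. This is (2). ∎

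*Verification of the examples.* In Example 1, the control is infinitesimally $H_0$-bounded, and finite combinations of Fock vectors form a core of analytic vectors for both Hamiltonians. The group $G$ contains the Weyl operators, so it is irreducible. The spectrum of $H_0$ excludes (2).

In Example 2, the vector $|1\rangle$ is cyclic. A square summable eigenvector of $H_1$ must be proportional to $(z^n)_{n\geq1}$ with $|z|<1$, and the first row forces $bz=1$. So (a) is equivalent to $|b|\le1$. In that case the spectrum is $[-2,2]$, so (2) forces $c_1=0$. Taking the expectation in $|1\rangle$ then gives $b=0$. For $b=0$, the map $(x_n)\mapsto((-1)^{n-1}\bar x_n)$ satisfies (2). ∎

## Appendix D: Compact Noise

Assume the hypotheses of Theorem 2. If $H_0$ is unbounded, put $p=0$. Otherwise all $H_j$ are bounded, and we choose $p$ so that $H_p$ has infinite spectrum. Let $\mathcal D$ be the space of vectors with bounded spectral support for $H_p$. It is dense, is invariant under $H_p$ and $e^{-itH_p}$, and consists of analytic vectors for every $H_j$.

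**Lemma 9.** *For $r\ge2$, every isometry $\mathbb C^r\to\mathcal H$ is a norm limit of isometries $X$ whose range $F$ has the following properties: $F\subset\mathcal D$, $\dim(F+H_pF)=2r$, and $\{P_g\}$ has only trivial symmetries on $\mathcal H_F$.*

*Proof.* Choose $\xi\in\mathcal D$ whose spectral support has at least $7r$ points. Put $w=e^{-i\tau H_p}$, with $\tau>0$ so small that $\lambda\mapsto e^{-i\tau\lambda}$ is injective on that support. For $X\in\mathcal D^r$ consider the conditions

$$
[X,H_pX]\ \text{is injective},\qquad [w^nX]_{|n|\le3}\ \text{is injective}. \tag{10}
$$

The first holds for $X=(H_p^{2k}\xi)_{0\le k<r}$, and the second for $X=(w^{7k}\xi)_{0\le k<r}$. Both Gram determinants are polynomials on finite dimensional real subspaces of $\mathcal D^r$. Hence (10) holds on a dense set. It is preserved when $X$ is replaced by the isometry $X(X^\dagger X)^{-1/2}$.

Perturb such an isometry by maps $Z$ with range in the finite dimensional space $\sum_{|n|\le3}w^nF$. Small perturbations preserve (10). The differential of $B_n=X^\dagger w^nX$ is

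$$
Z^\dagger w^nX+(Z^\dagger w^{-n}X)^\dagger\qquad(0\le n\le3).
$$

By (10), the seven matrices $Z^\dagger w^nX$, $|n|\leq3$, can be prescribed freely. So $(B_0,\dots,B_3)$ is a submersion into the quadruples with Hermitian first entry. We may therefore keep $B_0=1$ while $(B_1,B_2,B_3)$ ranges over an open set.

The map $B\mapsto BB^\dagger$ is open at invertible $B$. Hence the matrices $R_n=X^\dagger P_{w^n}X=B_nB_n^\dagger$, $n=1,2,3$, cover an open set of Hermitian triples. Choose them so that $R_1$ has simple spectrum and, in an eigenbasis of $R_1$, the matrix $R_2$ has no zero entry and $(R_3)_{12}/(R_2)_{12}\notin\mathbb R$.

A symmetry of $\{P_g\}$ preserves $F$ and induces a symmetry of this triple. It preserves the eigenlines of $R_1$. If it were antiunitary, the last ratio would be real. So it is unitary, and commuting with $R_2$ makes it scalar on $F$. Lemma 8 completes the proof. ∎

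*Proof of Theorem 2.* Clearly 3 implies 2, and 2 implies 1 by Theorem 1(ii). Assume (a). The compact normal operators form a complete metric space. For states $\sigma\prec\rho$ and $\varepsilon>0$, let $O(\rho,\sigma,\varepsilon)$ consist of those $V\neq0$ for which $\sigma$ has distance less than $\varepsilon$ from $\mathfrak{reach}_V(\rho)$. This set is open, because each fixed product of the maps in Lemma 1 depends continuously on $V$.

To see that it is dense, write a compact normal operator as $V=\sum_kv_k|f_k\rangle\langle f_k|$ in an orthonormal basis. By Lemma 9, choose an isometry $X$ within $1/r$ of $(f_1,\dots,f_r)$. Put

$$
V_r=X\operatorname{diag}(v_1',\dots,v_r')X^\dagger,\qquad v_k'\ne0,\quad |v_k'-v_k|<1/r .
$$

Then $V_r\to V$ in norm. The subspace $\mathcal H_F$ reduces $V_r$ and all $H_j$, and it is infinite dimensional by (a). Theorem 1(i) shows that $V_r$ is saturating for the system restricted to $\mathcal H_F$.

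Choose a unitary $W_r:\mathcal H\to\mathcal H_F$ that maps $f_1,\dots,f_r$ to the columns of $X$. Then $W_r\sigma W_r^\dagger$ is approximately reachable from $W_r\rho W_r^\dagger$ under $V_r$. Since $W_r\to1$ strongly, these states converge to $\sigma$ and $\rho$. Channels contract the trace norm, so $V_r\in O(\rho,\sigma,\varepsilon)$ for large $r$.

Intersect the sets $O(\rho,\sigma,1/n)$ over all $n$ and over a countable dense set of pairs $\sigma\prec\rho$. By Baire's theorem the intersection is a dense $G_\delta$. By contractivity, each of its members approximately steers $\rho$ to $\sigma$ for every pair $\sigma\prec\rho$. Lemma 2 gives the reverse inclusion. ∎

*Proof of Proposition 1.* We verify (9) for $\pi=|\psi\rangle\langle\psi|$, where $\psi=(|0\rangle+|1\rangle)/\sqrt2$. Up to a phase, each $g\in G$ has the form $e^{-i\alpha H_0}e^{s(a^\dagger-a)}e^{-i\theta H_0}$ with $s\ge0$. For $s>0$,

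$$
|\langle n|g\psi\rangle|^2=\tfrac12\,|1+e^{-i\theta}\xi_n|^2\;e^{-s^2}\frac{s^{2n}}{n!},\qquad \xi_n=\frac{n-s^2}{s}. \tag{11}
$$

The operator $W=s^3\big(V-(1+s^2)^{-1}\big)$ has eigenvalues

$$
w_n=-\xi_n\,\frac{s^4}{(n+1)(1+s^2)} .
$$

For $n\ge s^2/2$ we have $|w_n|\le2|\xi_n|$. The remaining $n$ have total Poisson weight at most $e^{-s^2/8}$, and there $|w_n|\le s^3$ and $|\xi_n|\le s$. The sixth Poisson moment of $\xi_n$ is bounded for $s\ge1$. Hence $\|W^2g\psi\|\le C_1$ for $s\ge1$. Since $\Gamma_V=\frac12s^{-6}[W,[W,\cdot\,]]$, it follows that

$$
\|\Gamma_V(\pi_g)\|_2\le2C_1s^{-6}.
$$

By the central limit theorem and the same moment bound, the distribution of $W$ in $g\psi$ converges weakly as $s\to\infty$, uniformly in $\theta$. The limit has density $\frac12|1-e^{-i\theta}x|^2$ relative to the standard Gaussian. Let $f(x)=\max\{-1,\min\{1,x\}\}$. There are thus $c>0$ and $s_0\ge1$ such that $f(W)$ has variance at least $c^2$ in $g\psi$ whenever $s\ge s_0$.

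The function $f$ is 1-Lipschitz. Comparing matrix entries in the Fock basis gives, for $s\geq s_0$ and $\|\rho-\pi_g\|_2\le\delta\le c/5$,

$$
s^3\|[V,\rho]\|_2\ge\|[f(W),\rho]\|_2\ge\sqrt2\,c-2\delta\ge c .
$$

This proves (9) for $s\ge s_0$.

The states $\pi_g$ with $s\le s_0$ form a compact set. None is a Fock state, by (11) for $s>0$ and directly for $s=0$. So none commutes with $V$. After shrinking $\delta$, the norm $\|[V,\rho]\|_2$ is bounded below on the $\delta$-neighbourhood of this set. Hence (9) holds for all $g$.

We have also shown that $[V,\rho]\ne0$ whenever $d(\rho)<\delta$. Every Fock state therefore has $d(\rho)\ge\delta$. It has the same purity as $\pi$, so Lemma 7 excludes it from the closure of $\mathfrak{reach}_V(\pi)$. ∎
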